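\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.54cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\F}{{\mathrm{F}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\hS}{\hat{\Sigma}}

\begin{document}

\title{A short proof of the error bound for convex sparse sliced inverse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse sliced inverse regression looks for a few linear combinations of a few covariates that carry all the information about a response. Tan, Wang, Zhang, Liu and Cook estimated the span of these combinations by a semidefinite program and bounded its distance from the true subspace. In this paper, we give a short proof of their bound. A comparison in the positive semi-definite order yields a curvature inequality with no remainder term, and one application of Maurey's sampling argument then gives the rate. The perturbation of matrix square roots, the generalized cone condition and the splitting of the error into blocks all disappear. We assume no more than the original proof uses, and we drop its restrictions on the dimension of the subspace.
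\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a response $y\in\RR$ and covariates $x\in\RR^d$ are observed on $n$ independent units, with $d$ possibly much larger than $n$. In sufficient dimension reduction one seeks a matrix $V\in\RR^{d\times K}$, with $K$ small, for which
\begin{equation}
\label{eq:ci}
y\perp\!\!\!\perp x\mid V^\T x.
\end{equation}
The smallest column space of such a matrix is the central subspace. Sliced inverse regression \citep{li1991} recovers it from a generalized eigenvalue problem, whose $K$th eigenvalue $\lambda_K$ measures the strength of the signal.

When only $s$ covariates are active, the eigenvalue problem can be relaxed to an $\ell_1$-penalized semidefinite program. \citet{vu2013} analysed such a relaxation for principal subspaces, and \citet{gao2017} treated canonical correlation analysis, where the constraints depend on the data. \citet{tan2018a} brought the method to sliced inverse regression. Their Theorem~1 bounds the subspace error by a multiple of $s(\log d/n)^{1/2}/\lambda_K$.

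The proof of that theorem follows \citet{gao2017}. The population eigenvectors are renormalized by the sample covariance matrix, which perturbs the matrix of eigenvalues. This perturbation is bounded through an inequality for matrix square roots, and it enters the curvature inequality as a remainder. The remainder must then be carried through a generalized cone condition, a splitting of the error into sorted blocks, and two quadratic inequalities. A second perturbation bound undoes the renormalization. \citet{gaoma2023} use the same scheme in generalized correlation analysis, and a renormalization term also appears in the bound of \citet[Proposition~1]{tan2018b} for general matrix pairs. Minimax rates for sparse sliced inverse regression were obtained by \citet{tan2020}. We know of no earlier simplification of the proof for the estimator of \citet{tan2018a}.

In this paper, we show that neither perturbation has to be estimated. We keep the renormalized comparison point of \citet{gao2017}. It spans exactly the central subspace, so the renormalization need not be undone. Moreover, curvature requires only that the perturbed eigenvalues be bounded below, and not that they be close to the population values. Hence the curvature calculation of \citet{vu2013} goes through with no remainder, and the error obeys the same basic inequality as the lasso \citep{bickel2009}. We finish with Maurey's sampling argument \citep{pisier1981}, whose use for restricted eigenvalues is known from \citet{rudelson2013}, \citet{oliveira2013} and \citet{lecue2017}. All the concentration inequalities that we need are proved here, from one bound on a moment generating function. Beyond textbook linear algebra, we quote only the standard facts about nets of the sphere.

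\section{A Review on Convex Sparse Sliced Inverse Regression}
\label{sec:review}

\subsection{Sliced inverse regression}

For a matrix $A$, let $\|A\|_1=\sum_{j,k}|A_{jk}|$ and $\|A\|_{\max}=\max_{j,k}|A_{jk}|$, and let $\|A\|_\F$ and $\|A\|_{\mathrm{sp}}$ be the Frobenius and spectral norms. We write $\langle A,A'\rangle=\tr(A^\T A')$, and $A\preceq A'$ if $A'-A$ is positive semi-definite. A vector is $l$-sparse if at most $l$ of its entries are non-zero. The coordinate vectors are $e_1,\ldots,e_d$, and $d\ge2$.

Let $\cV$ be the central subspace, $K$ its dimension and $P$ the orthogonal projection onto it. The set of active covariates is $J=\{j:P_{jj}\ne0\}$, and $s=|J|$. The estimator is translation invariant, so we take $E(x)=0$. Put
\[
\Sigma=\cov(x),\qquad m(y)=E(x\mid y),\qquad M=\cov\{m(y)\}.
\]
Let $V$ be a basis of $\cV$ with $V^\T\Sigma V=I_K$; one exists under Assumption~\ref{ass:design} below. As usual we impose the linearity condition, that $E(x\mid V^\T x)$ is an affine function of $V^\T x$. It then equals $\Sigma VV^\T x$, and \eqref{eq:ci} gives $m(y)=\Sigma VE(V^\T x\mid y)$. After a rotation of the columns of $V$,
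\begin{equation}
\label{eq:model}
M=\Sigma B\Sigma,\qquad B=V\Lambda V^\T,\qquad
\Lambda=\cov\{E(V^\T x\mid y)\}=\mathrm{diag}(\lambda_1,\ldots,\lambda_K).
\end{equation}
The generalized eigenvalues $\lambda_1\ge\cdots\ge\lambda_K$ are at most one, since $\Lambda\preceq\cov(V^\T x)=I_K$. We suppose that $\lambda_K>0$.

\subsection{The convex estimator}

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(x,y)$. Sort the indices by the value of the response, breaking ties by index. Pair the first with the second, the third with the fourth, and so on, and call the set of pairs $\cP$. With $\bar x$ the sample mean, define
\[
\hS=\frac1n\sum_{i=1}^nx_ix_i^\T-\bar x\bar x^\T,\qquad
\hat M=\hS-\frac1n\sum_{(a,b)\in\cP}(x_a-x_b)(x_a-x_b)^\T.
\]
The last term is the estimator of $E\{\cov(x\mid y)\}$ studied by \citet{hsing1992}. For $\rho>0$, the program of \citet{tan2018a} is
\begin{equation}
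\label{eq:program}
\underset{\Pi\succeq0}{\text{minimize}}\;-\langle\hat M,\Pi\rangle+\rho\|\Pi\|_1
\quad\text{subject to}\quad
\hS^{1/2}\Pi\hS^{1/2}\preceq I_d,\quad\tr(\hS^{1/2}\Pi\hS^{1/2})\le K.
\end{equation}
Given a solution $\hat\Pi$, let $\hat\cV$ be the span of $K$ leading orthonormal eigenvectors of $\hat\Pi$, and let $\hat P$ be the orthogonal projection onto $\hat\cV$. The loss is $D(\cV,\hat\cV)=\|P-\hat P\|_\F$.

\section{Theoretical Results}
\label{sec:theory}

Our results are non-asymptotic, and no constant depends on $n$, $d$, $s$, $K$ or $\lambda_K$. The first assumption concerns the inverse regression curve at the order statistics $y_{(1)}\le\cdots\le y_{(n)}$.

\begin{assumption}
\label{ass:smooth}
Almost surely, $\sum_{i=2}^n\|m\{y_{(i)}\}-m\{y_{(i-1)}\}\|_\infty\le n^{1/4}$.
\end{assumption}

\citet{tan2018a} take $y$ to be bounded, require this sum to be $o(n^{1/4})$ uniformly over partitions, and take $n$ sufficiently large. Their conditions therefore imply Assumption~\ref{ass:smooth}. The second assumption states that the covariates are sub-Gaussian with bounded sparse eigenvalues.

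\begin{assumption}
\label{ass:design}
There are constants $c,L\ge1$ such that, with $l=\lceil81c^4s^2\rceil$, every $l$-sparse unit vector $u$ satisfies
\[
c^{-1}\le u^\T\Sigma u\le c,\qquad E\exp\{(u^\T x)^2/L^2\}\le2.
\]
\end{assumption}

The sparsity level $l$ is discussed in Remark~\ref{rem:reading}. Randomness enters the proof only through the following scalar tail bound.

\begin{lemma}
\label{lem:tail}
Let $\xi$ be an entry of $\hat M-M$, or let $\xi=u^\T(\hS-\Sigma)v$ for fixed $l$-sparse unit vectors $u$ and $v$. Under Assumptions~\ref{ass:smooth} and~\ref{ass:design}, there is a constant $C$, depending only on $L$, such that
\begin{equation}
\label{eq:tail}
\pr(|\xi|>t)\le C\exp(-nt^2/C)\qquad(0<t\le1).
\end{equation}
\end{lemma}

The next result is deterministic. It holds for any $\hS\succeq0$ and any symmetric $\hat M$.

\begin{proposition}
\label{prop:det}
Let $B$ be a symmetric matrix with column space $\cV$ such that $B\succeq\mu P$, where $\mu>0$. Suppose that, for some $\kappa\ge1$ and some integer $l\ge32\kappa^4s^2$,
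\begin{gather}
\kappa^{-1}\le u^\T\hS u\le\kappa\quad\text{for all $l$-sparse unit vectors $u$},\label{eq:sparse}\\
\|\hat M-\hS B\hS\|_{\max}\le\rho/2.\label{eq:noise}
\end{gather}
Then \eqref{eq:program} has a solution, and every solution satisfies $D(\cV,\hat\cV)\le2^{9/2}\kappa^4s\rho/\mu$.
\end{proposition}

Conditions \eqref{eq:sparse} and \eqref{eq:noise} follow from Lemma~\ref{lem:tail} by union bounds, which gives the main result.

\begin{theorem}
\label{thm:main}
Suppose that the linearity condition and Assumptions~\ref{ass:smooth} and~\ref{ass:design} hold. For each $\alpha>0$ there are constants $C_0$ and $C_1$, depending only on $c$, $L$ and $\alpha$, with the following property. If $n\ge C_0s^2\log d$, then with probability at least $1-d^{-\alpha}$, for all $\rho\ge C_1(\log d/n)^{1/2}$ and all solutions of \eqref{eq:program},
\[
D(\cV,\hat\cV)\le56c^5s\rho/\lambda_K.
\]
In particular, if $\rho=C_1'(\log d/n)^{1/2}$ for a constant $C_1'\ge C_1$, then with $C_2=56c^5C_1'$,
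\[
D(\cV,\hat\cV)\le C_2\,s(\log d/n)^{1/2}/\lambda_K.
\]
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~1 of \citet{tan2018a}, read as in Remark~\ref{rem:reading}. Their sample size condition $n>Cs^2\log d/\lambda_K^2$ implies ours because $\lambda_K\le1$. Their conditions $K<\min(s,\log d)$ and $\lambda_KK^2<s\log d$ are not needed, and neither is the term $\exp(-C_3s)$ in their failure probability.

\begin{remark}
\label{rem:reading}
On two points the printed statement of \citet{tan2018a} omits something that its proof uses. We follow the proof, because on both points the literal statement fails.

First, the statement bounds $\rho$ only from below. If $\rho>\|\hat M\|_{\max}$, however, the only solution of \eqref{eq:program} is zero. Their proof, like ours, obtains a bound in terms of $s\rho/\lambda_K$ and then takes $\rho$ of order $(\log d/n)^{1/2}$.

Second, their eigenvalue assumption is printed for $s$-sparse vectors. Their proof applies it, together with sub-Gaussianity, at the level $s+c_1s^2$, where $c^{-1}-9cc_1^{-1/2}$ must be positive. Thus $c_1>81c^4$, and their level is at least our $l$. At level $s$ alone, no estimator satisfies the bound. To see this, let $d=2s\ge4$ and $0<\delta<1$, and put
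\[
u=s^{-1/2}(1_s,0_s)^\T,\qquad v=s^{-1/2}(0_s,1_s)^\T,\qquad
\Sigma=I_d-\tfrac12(1-\delta)(u-v)(u-v)^\T.
\]
This matrix is positive definite, and its $s$-sparse eigenvalues lie in $[1/2,1]$. Take $x\sim N_d(0,\Sigma)$ and consider the responses $\mathrm{sign}(u^\T x)$ and $\mathrm{sign}(v^\T x)$. Both models have $K=1$, $\lambda_1=2/\pi$ and an inverse regression curve of variation at most $2$, and their central subspaces are at distance $2^{1/2}$. The correlation of $u^\T x$ and $v^\T x$ is $(1-\delta)/(1+\delta)$. Hence, for any $s$ and $n$, the two samples coincide with probability tending to one as $\delta\to0$. For small $\delta$, every estimator therefore errs by at least $2^{-1/2}$ with probability at least $1/3$ in one of the models.
\end{remark}

\section{Discussion}

We have reduced the analysis of \eqref{eq:program} to two inequalities for the error matrix, the basic inequality \eqref{eq:basic} and the sampling inequality \eqref{eq:maurey}. Substituting the first into the second gives the rate. The dimension $K$ cancels in the curvature calculation and does not reappear, which explains why no condition on it is required.

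Proposition~\ref{prop:det} makes no use of the way in which $\hat M$ is constructed. It applies to other slicing schemes, and to principal fitted components, whenever \eqref{eq:noise} can be verified for them.

Remark~\ref{rem:reading} shows that sparse eigenvalues at level $s$ are not enough, while a multiple of $s^2$ suffices. We do not know whether the same estimator attains the same rate under an assumption at a large multiple of $s$.

\appendix

\section{Proof of Lemma~\ref{lem:tail}}
\label{app:tail}

Call a statistic \emph{concentrated} if it satisfies \eqref{eq:tail} with a constant depending only on $L$. The sum or product of two concentrated statistics is concentrated, since for $t\le1$ either can exceed $t$ in absolute value only if one of the two exceeds $t/2$. Multiplication by a constant depending on $L$ also preserves the property. Taking $C\ge e$ makes \eqref{eq:tail} trivial for $t\le n^{-1/2}$, so a statistic bounded by $n^{-1/2}$ is concentrated.

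We have
\[
u^\T(\hS-\Sigma)v=\frac1n\sum_{i=1}^n\{(u^\T x_i)(v^\T x_i)-u^\T\Sigma v\}-(u^\T\bar x)(v^\T\bar x).
\]
By Lemma~\ref{lem:blocks}(b) in Appendix~\ref{app:aux}, the average, $u^\T\bar x$ and $v^\T\bar x$ are all concentrated. This proves the claim for $\hS$, and shows that the entries of $\bar x\bar x^\T$ are concentrated.

We turn to $\hat M$. For vectors $z_1,\ldots,z_n$, define
\begin{align}
Q(z)&=\frac1n\sum_{i=1}^nz_iz_i^\T-\frac1n\sum_{(a,b)\in\cP}(z_a-z_b)(z_a-z_b)^\T\label{eq:Q1}\\
&=\frac1n\sum_{(a,b)\in\cP}(z_az_b^\T+z_bz_a^\T)+\frac1nz_oz_o^\T,\label{eq:Q2}
\end{align}
where the last term is present only if $n$ is odd and $o$ is the unpaired index. With $m_i=m(y_i)$,
\[
\hat M-M=\{Q(m)-M\}+\{Q(x)-Q(m)\}-\bar x\bar x^\T.
\]
Fix an entry $(j,k)$. Jensen's inequality gives $E\exp(m_{ij}^2/L^2)\le E\exp(x_{ij}^2/L^2)\le2$, and likewise for $k$.

For $Q(m)-M$ we use \eqref{eq:Q1}. The statistic $n^{-1}\sum_im_{ij}m_{ik}-M_{jk}$ is concentrated by Lemma~\ref{lem:blocks}(b). By Assumption~\ref{ass:smooth}, the other term is at most $n^{-1}(\sum_{\cP}\|m_a-m_b\|_\infty)^2\le n^{-1/2}$ in absolute value.

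For $Q(x)-Q(m)$ we use \eqref{eq:Q2}. Put
\[
w_i=\max(x_{ij}^2,x_{ik}^2,m_{ij}^2,m_{ik}^2)/L^2,\qquad
\xi_{ab}=(x_{aj}x_{bk}-m_{aj}m_{bk})/(2L^2).
\]
Then $E\exp(w_i)\le8$ and $|\xi_{ab}|\le\max(w_a,w_b)$. Given the responses, the $x_i$ are independent with means $m_i$, so $\xi_{ab}$ has conditional mean zero. By Lemma~\ref{lem:blocks}(a), both $n^{-1}\sum_{\cP}\xi_{ab}$ and $n^{-1}\sum_{\cP}\xi_{ba}$ are concentrated. The unpaired index contributes at most $2L^2\max_iw_i/n$. This too is concentrated, because for $n^{-1/2}\le t\le1$,
\[
\pr\Bigl(\max_iw_i>nt\Bigr)\le8n\exp(-nt)\le8n\exp(-n^{1/2}/2)\exp(-nt^2/2),
\]
and $n\exp(-n^{1/2}/2)$ is bounded. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first work under the conditions of Proposition~\ref{prop:det}. Let $U\in\RR^{d\times K}$ be an orthonormal basis of $\cV$, and set
\[
\tilde\Pi=U(U^\T\hS U)^{-1}U^\T,\qquad\tilde M=\hS B\hS,\qquad
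q(A)=\|\hS^{1/2}A\hS^{1/2}\|_\F^2.
\]
The matrices $\tilde\Pi$ and $\tilde M$ are those used by \citet{tan2018a}, following \citet{gao2017}. Vectors in $\cV$ are supported on $J$. Hence $\tilde\Pi$ is supported on $J\times J$, and by \eqref{eq:sparse} it is well defined and satisfies
\begin{equation}
\label{eq:order}
\kappa^{-1}P\preceq\tilde\Pi\preceq\kappa P.
\end{equation}
We need two lemmas, which are proved in Appendix~\ref{app:lemmas}. The first is the curvature inequality without remainder.

\begin{lemma}
\label{lem:curv}
The matrix $\tilde\Pi$ is feasible for \eqref{eq:program}, and every feasible $\Pi$ satisfies
\[
\langle\tilde M,\tilde\Pi-\Pi\rangle\ge\frac{\mu}{2\kappa}\,q(\Pi-\tilde\Pi).
\]
\end{lemma}

The second is a matrix form of the transfer principle of \citet[Lemma~5.1]{oliveira2013}.

\begin{lemma}
\label{lem:maurey}
Every $A\in\RR^{d\times d}$ satisfies
\begin{equation}
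\label{eq:maurey}
\|A\|_\F^2\le\kappa^2q(A)+\kappa^4\|A\|_1^2/l.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
By \eqref{eq:noise} and Lemma~\ref{lem:curv}, the objective is at least $\rho\|\Pi\|_1/2-\langle\tilde M,\tilde\Pi\rangle$ on the closed, non-empty feasible set, so its minimum is attained. Let $\hat\Pi$ be a solution and $\Delta=\hat\Pi-\tilde\Pi$. Comparing the objective at $\hat\Pi$ and $\tilde\Pi$, we obtain
\[
-\langle\tilde M,\Delta\rangle
\le\langle\hat M-\tilde M,\Delta\rangle+\rho(\|\tilde\Pi\|_1-\|\hat\Pi\|_1)
\le\frac\rho2\|\Delta\|_1+\rho(2\|\Delta_{J\times J}\|_1-\|\Delta\|_1).
\]
Since $\|\Delta_{J\times J}\|_1\le s\|\Delta\|_\F$, Lemma~\ref{lem:curv} gives
\begin{equation}
\label{eq:basic}
\frac\mu\kappa\,q(\Delta)+\rho\|\Delta\|_1\le4s\rho\|\Delta\|_\F.
\end{equation}
Both terms on the left are non-negative, so each is at most the right-hand side. Inserting these two bounds in \eqref{eq:maurey} yields
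\[
\|\Delta\|_\F^2\le\frac{4\kappa^3s\rho}{\mu}\|\Delta\|_\F+\frac{16\kappa^4s^2}{l}\|\Delta\|_\F^2.
\]
The last coefficient is at most $1/2$, whence $\|\Delta\|_\F\le8\kappa^3s\rho/\mu$.

The passage to subspaces is a case of the Davis--Kahan inequality \citep[see][]{yu2015}, which we verify directly. Among orthogonal projections of rank $K$, the projection $\hat P$ onto the leading eigenvectors leaves the smallest residual of $\hat\Pi$ in Frobenius norm. As $(I_d-P)\tilde\Pi=0$,
\[
\|(I_d-\hat P)\tilde\Pi\|_\F\le\|\Delta\|_\F+\|(I_d-\hat P)\hat\Pi\|_\F
\le\|\Delta\|_\F+\|(I_d-P)\hat\Pi\|_\F\le2\|\Delta\|_\F.
\]
By \eqref{eq:order}, the Moore--Penrose inverse $\tilde\Pi^+$ satisfies $\tilde\Pi\tilde\Pi^+=P$ and $\|\tilde\Pi^+\|_{\mathrm{sp}}\le\kappa$. Since $P$ and $\hat P$ have equal rank,
\[
D(\cV,\hat\cV)=2^{1/2}\|(I_d-\hat P)P\|_\F\le2^{3/2}\kappa\|\Delta\|_\F\le2^{9/2}\kappa^4s\rho/\mu.\qedhere
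\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Proposition~\ref{prop:det} to the matrix $B$ in \eqref{eq:model}, with $\mu=\lambda_K/c$ and $\kappa=5c/4$. Then $32\kappa^4\le81c^4$ and $2^{9/2}\kappa^4/\mu\le56c^5/\lambda_K$. By $V^\T\Sigma V=I_K$ and Assumption~\ref{ass:design}, the eigenvalues of $V^\T V$ lie in $[c^{-1},c]$, so that $\mu P\preceq B\preceq cP$. It remains to show that each of \eqref{eq:sparse} and \eqref{eq:noise} fails with probability at most $d^{-\alpha}/2$. Write $R=\hS-\Sigma$.

Condition \eqref{eq:sparse}: On each set of $\min(l,d)$ coordinates, take the net of Lemma~\ref{lem:net}. By Lemma~\ref{lem:tail}, $|u^\T Ru|\le1/(10c)$ at all points of these nets, except with probability at most
\[
C(9d)^l\exp\{-n/(100c^2C)\}.
\]
Since $l\le82c^4s^2$, this is at most $d^{-\alpha}/2$ if $C_0$ is large enough. Outside the exceptional event, $|u^\T Ru|\le1/(5c)$ for all $l$-sparse unit vectors, and \eqref{eq:sparse} follows from Assumption~\ref{ass:design}.

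Condition \eqref{eq:noise}: As in \citet{gao2017}, expand
\[
\hat M-\hS B\hS=(\hat M-M)-RB\Sigma-(RB\Sigma)^\T-RBR.
\]
The vector $B\Sigma e_k$ is $s$-sparse, and $\|B\Sigma e_k\|_2^2\le cM_{kk}\le c^2$ because $B^2\preceq cB$ and $M\preceq\Sigma$. Let $t=C'(\log d/n)^{1/2}$, where $C'$ is so large that $3Cd^2\exp(-nt^2/C)\le d^{-\alpha}/2$ for all $d\ge2$. Taking $C_0\ge(C')^2$ ensures that $st\le1$. By Lemma~\ref{lem:tail} and a union bound, with probability at least $1-d^{-\alpha}/2$,
\[
\|\hat M-M\|_{\max}\le t,\qquad\|RB\Sigma\|_{\max}\le ct,\qquad\|R\|_{\max}\le t.
\]
As $B$ is supported on $J\times J$ and $\|B\|_{\mathrm{sp}}\le c$, the last bound gives $\|RBR\|_{\max}\le cst^2\le ct$. Thus $\|\hat M-\hS B\hS\|_{\max}\le4ct$, and \eqref{eq:noise} holds for all $\rho\ge8ct$. The theorem follows with $C_1=8cC'$.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}
\label{app:lemmas}

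\subsection{Proof of Lemma~\ref{lem:curv}}

Put $\tilde H=\hS^{1/2}\tilde\Pi\hS^{1/2}$, $H=\hS^{1/2}\Pi\hS^{1/2}$ and $G=\hS^{1/2}B\hS^{1/2}$. The matrix $\tilde H$ is the orthogonal projection onto the $K$-dimensional space $\hS^{1/2}\cV$. Hence $\tilde\Pi$ is feasible and $\tilde HG=G$. By \eqref{eq:order}, $B\succeq\mu P\succeq(\mu/\kappa)\tilde\Pi$, so $G\succeq(\mu/\kappa)\tilde H$. Because $I_d-H\succeq0$,
\[
\langle\tilde M,\tilde\Pi-\Pi\rangle=\langle G,\tilde H-H\rangle=\langle G,I_d-H\rangle
\ge\frac\mu\kappa\langle\tilde H,I_d-H\rangle.
\]
On the other hand, $\tr(H^2)\le\tr(H)\le K=\tr(\tilde H)$, and therefore
\[
q(\Pi-\tilde\Pi)=K+\tr(H^2)-2\langle\tilde H,H\rangle\le2\langle\tilde H,I_d-H\rangle.
\]
The two displays prove the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:maurey}}

By homogeneity we may take $\|A\|_1=1$. Let $Z_1,\ldots,Z_l$ be independent, each equal to $\mathrm{sign}(A_{jk})e_je_k^\T$ with probability $|A_{jk}|$, and let $Z$ be their average. Then $E(Z)=A$, and $Z$ has at most $l$ non-zero rows and at most $l$ non-zero columns. Applying \eqref{eq:sparse} to the columns of $Z$, and then to the rows of $\hS^{1/2}Z$, gives $\|Z\|_\F^2\le\kappa^2q(Z)$. Also $q(Z_1)\le\max_{j,k}\hS_{jj}\hS_{kk}\le\kappa^2$. By the formula for the variance of an average,
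\[
\|A\|_\F^2\le E\|Z\|_\F^2\le\kappa^2E\{q(Z)\}
=\kappa^2\left[q(A)+\frac{E\{q(Z_1)\}-q(A)}{l}\right]\le\kappa^2q(A)+\frac{\kappa^4}{l},
\]
which is \eqref{eq:maurey}. \qed

\section{Auxiliary Lemmas}
\label{app:aux}

Sub-Gaussianity of $x$ gives no uniform bound on its conditional tails given $y$, so Bernstein's inequality cannot simply be applied conditionally on the responses. The following version requires only an unconditional moment.

\begin{lemma}
\label{lem:blocks}
Let $0<t\le1$.

\emph{(a)} Let $(z_i,y_i)$, $i=1,\ldots,n$, be independent and identically distributed, and let $w_i=w(z_i,y_i)$ satisfy $E\exp(w_i)\le8$. Let $\mathcal I$ be a family of disjoint non-empty subsets of $\{1,\ldots,n\}$ determined by $Y=(y_1,\ldots,y_n)$. For $I\in\mathcal I$, let $\xi_I$ be a function of $Y$ and $(z_i)_{i\in I}$ with $E(\xi_I\mid Y)=0$ and $|\xi_I|\le\max_{i\in I}w_i$. Then
\[
\pr\Bigl(\Bigl|\sum_{I\in\mathcal I}\xi_I\Bigr|>nt\Bigr)\le2\exp(-nt^2/32).
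\]

\emph{(b)} The same bound holds for $\sum_{i=1}^n\{\zeta_i\eta_i-E(\zeta_i\eta_i)\}$ if the pairs $(\zeta_i,\eta_i)$ are independent and identically distributed, $E\exp(\zeta_i^2)\le e$ and $E\exp(\eta_i^2)\le e$. In particular, one may take $\eta_i=1$.
\end{lemma}

\begin{proof}
For $|\theta|\le1$ and real $r$, the exponential series gives $\exp(\theta r)\le1+\theta r+\theta^2\exp(|r|)$. With $g_i=E\{\exp(w_i)\mid y_i\}$, it follows that
\[
E\{\exp(\theta\xi_I)\mid Y\}\le1+\theta^2\sum_{i\in I}g_i\le\prod_{i\in I}(1+\theta^2g_i).
\]
The $\xi_I$ are independent given $Y$. Multiplying over $I$, we obtain a bound that no longer depends on $\mathcal I$:
\[
E\exp\Bigl(\theta\sum_{I\in\mathcal I}\xi_I\Bigr)\le E\prod_{i=1}^n(1+\theta^2g_i)\le(1+8\theta^2)^n\le\exp(8n\theta^2).
\]
Markov's inequality with $\theta=\pm t/16$ proves (a).

In (b), $E\exp(|\zeta_i\eta_i|)\le E\exp\{(\zeta_i^2+\eta_i^2)/2\}\le e$ by the Cauchy--Schwarz inequality. By Jensen's inequality, $w_i=|\zeta_i\eta_i-E(\zeta_i\eta_i)|$ then satisfies $E\exp(w_i)\le e^2<8$. Apply (a) with constant $y_i$ and with $\mathcal I$ the family of singletons.
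\end{proof}

The last lemma combines Lemmas~5.2 and~5.4 of \citet{vershynin2012}, applied to a $1/4$-net.

\begin{lemma}
\label{lem:net}
There is a set $\mathcal N$ of at most $9^k$ unit vectors in $\RR^k$ such that every symmetric $A\in\RR^{k\times k}$ satisfies $\|A\|_{\mathrm{sp}}\le2\max_{u\in\mathcal N}|u^\T Au|$.
\end{lemma}

\end{document}
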